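# Beyond the 1/L Barrier for Min-Max Problems: Maximality and the Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$-smooth nonconvex-nonconcave min-max problems that have a solution to the $\rho$-weak Minty variational inequality (MVI). Published first-order guarantees under this condition require $\rho<1/L$, and $1/L$ has been conjectured to be the limit. We show that it is not the limit for *maximal* problems, whose resolvent has full domain for every step size larger than $\rho$. Maximality is automatic when the constraint sets are compact, when the gradient is bounded, and when $\rho<1/L$.

For maximal min-max problems with $\rho L<\frac{2+\sqrt5}{4}\approx1.059$, or $\rho L<\frac{\sqrt5}{2}\approx1.118$ without constraints or regularizers, we give a first-order method with complexity $O(\varepsilon^{-2})$. The range does not shrink with $\varepsilon$, and neither the range nor the complexity depends on the dimension or the diameter. With unbiased gradients of bounded variance, the expected complexity is $\widetilde O(\varepsilon^{-4})$. We also prove that only a bounded gain is possible: for every $\rho L>5/3$, maximal unconstrained problems need a number of queries exponential in the dimension. The exact threshold remains open.

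## 1 Introduction

Our subject is the problem
$$\min_{u}\max_{v}\ \psi_1(u)+f(u,v)-\psi_2(v),\tag{1.1}$$
where $\nabla f$ is Lipschitz and $\psi_1,\psi_2$ are proper, closed and convex. The main case is that of indicator functions of closed convex sets $U$ and $V$. Put $x=(u,v)\in\mathbb R^d$, $F=(\nabla_uf,-\nabla_vf)$, $G=(\partial\psi_1,\partial\psi_2)$ and $A=F+G$. The stationary points of (1.1) solve
$$0\in A(x).\tag{1.2}$$

Without further structure, approximating such a point takes exponentially many queries, even on a cube (Bernasconi et al., 2026). A widely used structural hypothesis is the *weak MVI condition* of Diakonikolas et al. (2021). It asks for a solution $x^\star$ of (1.2) such that
$$\langle w,p-x^\star\rangle\ge-\rho\|w\|^2\qquad\forall(p,w)\in\operatorname{gra}A.\tag{1.3}$$

Successive works have enlarged the admissible range of $\rho$; see Table 1. Fan et al. (2024) conjectured that $1/L$ is the limit. Alacaoglu, Kim and Wright (2024) reached $\rho<1/L$ with an inexact Krasnosel'skiĭ–Mann (KM) iteration, and Pethick et al. (2025) removed its logarithmic factor. Alacaoglu and Kim (2026) still report $\rho<1/L$ as the largest known range.

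**Motivation.** The barrier comes from two requirements on the resolvent $J_{\eta A}=(\mathrm{Id}+\eta A)^{-1}$. A relaxed resolvent step is guaranteed to make progress when $\eta>\rho$, and the resolvent subproblem is strongly monotone when $\eta<1/L$. For $\rho L\ge1$, no step size meets both.

Two things can then go wrong: a resolvent with $\eta>\rho$ may not exist, or it may be hard to compute. The first failure cannot occur on compact sets, such as the simplices of the ratio games that motivate (1.3). We call a problem *maximal* if it does not occur, and ask whether $1/L$ is a computational barrier for maximal problems.

**First-order oracles.** One oracle call evaluates $F$ once and a resolvent of $G$ once. In the constrained case this means one gradient of $f$ and one projection onto $U\times V$.

| Reference | Range of $\rho L$ | Constraints | Oracle complexity |
|---|---|---|---|
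| Diakonikolas et al. (2021) | $<1/8$ | no | $O(\varepsilon^{-2})$ |
| Pethick et al. (2022) | $<1/2$ | yes | $O(\varepsilon^{-2})$ |
| Fan et al. (2024) | $<0.63$ | no | $O(\varepsilon^{-2})$ |
| Alacaoglu et al. (2024) | $<1$ | yes | $\widetilde O(\varepsilon^{-2})$ |
| Pethick et al. (2025) | $<1$ | yes | $O(\varepsilon^{-2})$ |
| Corollary 2.2† | $<(2+\sqrt5)/4$ | yes | $O(\varepsilon^{-2})$ |
| Corollary 2.2† | $<\sqrt5/2$ | no | $O(\varepsilon^{-2})$ |
| Theorem 4.1† | $>5/3$ | no | $e^{\Omega(d)}$ |

*Table 1: Deterministic problems under weak MVI. †For maximal min-max problems.*

**Contributions.** In Section 2 we show that the $1/L$ conjecture fails for maximal min-max problems, and in particular for problems with compact constraint sets. The barrier is passed by a fixed factor, with no loss in the $O(\varepsilon^{-2})$ rate. Section 3 gives the same range for stochastic gradients with bounded variance. Section 4 proves exponential lower bounds for maximal problems. Together, these results place the threshold for dimension-free methods on maximal unconstrained problems in $[\sqrt5/2,\ 5/3]$.

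### 1.1 Preliminaries

**Notation.** Norms are Euclidean, $t_\pm=\max\{\pm t,0\}$, and $S(u,v)=(u,-v)$. The golden ratio $\varphi=(1+\sqrt5)/2$ satisfies $\varphi^2=\varphi+1$.

**Degree.** Call a continuous map $H:\mathbb R^d\to\mathbb R^d$ *admissible* if $\|H(z)\|\ge c\|z\|$ for some $c>0$ and all $z$. Let $\deg H$ be its Brouwer degree on the unit ball with respect to $0$. We use three standard facts (Deimling, 1985, Chapter 1).

- **(D1)** The degree is constant along continuous families of admissible maps.
- **(D2)** If $\deg H\ne0$, then $H$ is onto.
- **(D3)** If $H(z)/\|H(z)\|\neq H(-z)/\|H(-z)\|$ for all unit $z$, then $\deg H$ is odd (Borsuk's theorem).

**Assumption 1.** $F$ and $G$ come from (1.1), and $F$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** Some solution $x^\star$ of (1.2) satisfies (1.3), with $\rho\ge0$.

**Assumption 3 (maximality).** $\mathrm{Id}+\eta'A$ is onto for every $\eta'>\rho$.

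Assumption 3 is qualitative. The resolvent may be multivalued, and the algorithm has no access to it. The next result is proved in Appendix A.1.

**Proposition 1.1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3:*

1. *$F$ is bounded on $\operatorname{dom}G$, as happens when $U$ and $V$ are compact;*
2. *$A$ is maximally $\rho$-cohypomonotone;*
3. *$\rho L<1$.*

## 2 Algorithm and Analysis under Maximal Weak MVI

Fix $\kappa\in[3/2,\varphi)$. Set $\delta=(\varphi-\kappa)/2<0.06$ and $\lambda=\kappa+\delta=\varphi-\delta$. We use a short step $\eta$ and a long step $\bar\eta$:
$$(\eta,\bar\eta)=\Big(\frac{\kappa+1}{2\kappa L},\frac{\kappa+1}{2L}\Big)\ \text{ in general},\qquad(\eta,\bar\eta)=\Big(\frac1{\kappa L},\frac\kappa L\Big)\ \text{ if }G\equiv0.\tag{2.1}$$
In both cases $\eta L\le5/6$, $(\bar\eta-\eta)L\ge5/12$ and $\theta:=\bar\eta/\eta-1\ge1/2$.

> **Algorithm 1 (cut or search).**
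>
> **Input:** $x_0\in\mathbb R^d$, $y_0=s_0=0$, $\alpha=\delta/100$, $\tau=\delta^2/32$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. Set $z_1=y_k+s_k$, $z_2=y_k-s_k$, $z_3=\varphi y_k$.
> 2. For $i=1,2,3$, compute $(p_i,w_i)=\texttt{Res}(x_k+z_i)$ and set
> $$\tilde z_i=p_i+\eta w_i-x_k,\qquad\tilde g_i=S(p_i+\bar\eta w_i-x_k).$$
> Record $(p^k,w^k)=(p_1,w_1)$.
> 3. Set $\tilde m=\frac12(\tilde g_1+\tilde g_2)$, $\tilde q=\frac12(\tilde g_1-\tilde g_2)$, $\tilde N_k=\|(y_k,s_k,\tilde m)\|$.
> 4. **Cut.** If $\|\tilde z_i\|^2-\|\tilde g_i\|^2\ge\frac\delta2\tilde N_k^2$ for some $i$, set
> $$x_{k+1}=x_k-\alpha(\bar\eta-\eta)w_i,\qquad y_{k+1}=s_{k+1}=0.$$
> 5. **Search.** Otherwise set $x_{k+1}=x_k$, $y_{k+1}=-\tilde q/\lambda$, $s_{k+1}=s_k+\tau\tilde m$.

> **Algorithm 2 ($\texttt{Res}(\zeta)$).**
>
> Set $n=\lceil11\log(100/\delta)\rceil$ and $p^{(0)}=\zeta$.
>
> **For** $j=0,\dots,n-1$, set $p^{(j+1)}=J_{\eta G}(\zeta-\eta F(p^{(j)}))$.
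>
> **Return** $p=p^{(n)}$ and $w=F(p^{(n)})-F(p^{(n-1)})+(\zeta-p^{(n)})/\eta$.

### 2.1 Algorithm Construction and Analysis Ideas

**(I) A map linking the two step sizes.** Since $\eta L<1$, we can approximate
$$D=\theta(\mathrm{Id}-J_{\eta A}),\qquad T=\mathrm{Id}+D.$$
For $(p,w)\in\operatorname{gra}A$, the map $T$ sends $p+\eta w$ to $p+\bar\eta w$. By Fact A.1, $T$ is $\kappa$-Lipschitz and $ST$ is a gradient. If $\rho\le(\eta+\bar\eta)/2$, then $T$ moves no point closer to $x^\star$.

**(II) A point that $T$ moves closer to $x$ gives a cut.** Define
$$g_x(z)=S\big(T(x+z)-x\big),\qquad\nu_x(z)=\|z\|^2-\|g_x(z)\|^2.$$
Fact A.1 gives
$$2\langle D(x+z),x-x^\star\rangle\ge\nu_x(z).\tag{2.2}$$
So any $z$ with $\nu_x(z)>0$ gives a direction of progress. Solving $g_x(y)=0$ means computing $J_{\bar\eta A}(x)$, and the resulting cut is a KM step. We need much less than a solution of this equation.

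**(III) A Lagrangian for finding a cut.** The problem of minimizing $\frac\lambda2\|y\|^2$ subject to $g_x(y)=0$ has Lagrangian $\langle g_x(y),s\rangle+\frac\lambda2\|y\|^2$. We have $g_x=\nabla h_x$ for some function $h_x$, so we can replace the first term by a central difference:
$$\Psi_x^\ell(y,s)=\frac{h_x(y+s)-h_x(y-s)}2+\frac\ell2\|y\|^2=\frac12\int_{-1}^1\langle g_x(y+ts),s\rangle\,dt+\frac\ell2\|y\|^2.\tag{2.3}$$
The function $\Psi_x:=\Psi_x^\lambda$ is smooth, and it is $\delta$-strongly convex in $y$. Let $y_x(s)$ be its minimizer in $y$ and $\Phi_x(s)$ the minimum value. A search step is an inexact descent-ascent step on $\Psi_x$.

**(IV) The search can neither stall nor escape.** If the three test points give no cut, then $\nabla\Psi_x$ is large (Lemma 2.4). This is where $\kappa<\varphi$ is needed. Maximality implies that $\Phi_x$ is bounded above (Lemma 2.5).

**Discussion.** The KM analysis of Alacaoglu et al. (2024) needs one step size with $\rho<\eta<1/L$. Here only $\eta$ must lie below $1/L$, and only the average of $\eta$ and $\bar\eta$ must reach $\rho$. The price is the nonconcave problem $\max_s\Phi_x(s)$, which the two lemmas in (IV) control.

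### 2.2 Analysis

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $\rho\le(\eta+\bar\eta)/2$. The pairs recorded by Algorithm 1 satisfy $w^k\in A(p^k)$ and*
$$\sum_{k=0}^\infty\|w^k\|^2\le10^{10}\,\delta^{-6}L^2\|x_0-x^\star\|^2.$$
*Each iteration uses at most $3(n+1)=O(\log(1/\delta))$ oracle calls.*

**Corollary 2.2.** *Let Assumptions 1–3 hold. Suppose that $\rho L<(2+\sqrt5)/4$, or that $G\equiv0$ and $\rho L<\sqrt5/2$. For a suitable $\kappa$, Algorithm 1 finds $p$ with $\operatorname{dist}(0,A(p))\le\varepsilon$ in*
$$O\big(1+L^2\|x_0-x^\star\|^2/\varepsilon^2\big)$$
*oracle calls. The implied constant depends only on $\rho L$.*

*Proof.* In the two cases of (2.1), $L(\eta+\bar\eta)/2$ equals $(\kappa+1)^2/(4\kappa)$ and $(\kappa+\kappa^{-1})/2$. As $\kappa\uparrow\varphi$, these tend to the stated bounds. Choose $\kappa$ accordingly and stop when $\|w^k\|\le\varepsilon$. ∎

**Remark 2.3.** The single choice $\kappa=3/2$ covers all $\rho L\le25/24$, so the bound is uniform as $\rho L$ crosses $1$. The numerical constants are very large and have not been optimized. We make no claim about practical performance.

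**Outline of the analysis.** We state the two lemmas from (IV), analyze one iteration, and combine the results in a Lyapunov function. For a state $(x,y,s)$, write
$$z_1=y+s,\quad z_2=y-s,\quad z_3=\varphi y,\quad g_i=g_x(z_i),\quad\nu_i=\nu_x(z_i),$$
$$m=\tfrac12(g_1+g_2),\quad q=\tfrac12(g_1-g_2),\quad N=\|(y,s,m)\|.$$
Then $\nabla\Psi^\ell_x(y,s)=(q+\ell y,\ m)$. By the parallelogram law, $(y,s)\mapsto(q,m)$ is $\kappa$-Lipschitz. The three lemmas below are stated in the setting of Theorem 2.1 and proved in Appendices A.2–A.4.

#### 2.2.1 Properties of the Lagrangian

**Lemma 2.4 (three-point inequality).** *For every state $(x,y,s)$:*

1. *$\|z_i\|$, $\|g_i\|$ and $\|D(x)\|$ are at most $2N$. Moreover, $\|D(x+z_i)\|\le4N$ and $\Psi_x(y,s)\le3N^2$.*
2. *If $\max_i\nu_i\le\delta N^2$, then $\|\nabla\Psi_x^\ell(y,s)\|\ge\delta N/6$ for every $\ell\in[0,\lambda]$.*

**Lemma 2.5.** *For all $x$ and $s$, we have $\Phi_x(s)\le54\,\delta^{-1}\|x-x^\star\|^2$.*

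Lemma 2.5 is the only step that uses maximality. Its proof applies Lemma 2.4 at $x=x^\star$ to carry a degree from $\ell=0$ to $\ell=\lambda$.

#### 2.2.2 Progress of One Iteration

Define $\mathcal V_x(y,s)=\Phi_x(s)-\frac\delta4\|y-y_x(s)\|^2$. Note that $\mathcal V_x(0,0)=0$ and $\mathcal V_x\le\Phi_x\le\Psi_x$.

**Lemma 2.6.** *Consider an iteration from $(x,y,s)$ in which*
$$\|\tilde z_i-z_i\|\le\xi,\quad\|\tilde g_i-g_i\|\le\xi\quad(i=1,2,3),\qquad\xi=\delta^2N/300.\tag{2.4}$$

1. *If the cut test holds for $i$, then both $\nu_i$ and $\|\tilde z_i\|^2-\|\tilde g_i\|^2$ are at least $\frac25\delta N^2$.*
2. *If it fails for all $i$, the search step increases $\mathcal V_x$ by at least $\delta^4N^2/30000$.*

#### 2.2.3 Total Complexity

*Proof of Theorem 2.1.* We first check (2.4). The last step of Algorithm 2 gives $w\in A(p)$ and
$$p+\eta w-\zeta=\eta\big(F(p^{(n)})-F(p^{(n-1)})\big).$$
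Its iteration is a $\frac56$-contraction with fixed point $J_{\eta A}(\zeta)$. For $\zeta=x+z_i$, Lemma 2.4 gives $\|\zeta-J_{\eta A}(\zeta)\|\le4N/\theta\le8N$. Hence $\|\tilde z_i-z_i\|\le16(5/6)^nN$. Also $\tilde g_i=g_x(\tilde z_i)$ exactly. Since $(5/6)^n\le10^{-4}\delta^2$ and $\kappa<2$, (2.4) follows. In particular,
$$(\bar\eta-\eta)w_i=D(x+\tilde z_i)=S\tilde g_i-\tilde z_i,\qquad(\bar\eta-\eta)^2\|w_i\|^2\le(4N+2\xi)^2\le17N^2.\tag{2.5}$$

Let $N_k$ be the value of $N$ at iteration $k$, and define
$$\mathcal E_k=\|x_k-x^\star\|^2-\frac{\delta^2}{3000}\mathcal V_{x_k}(y_k,s_k).$$
Lemmas 2.5 and 2.4 give, respectively,
$$\|x_k-x^\star\|^2\le2\mathcal E_k,\qquad\|x_k-x^\star\|^2\le\mathcal E_k+\frac{\delta^2}{1000}N_k^2.\tag{2.6}$$

Put $\gamma_0=10^{-8}\delta^6$. By Lemma 2.6, a search step decreases $\mathcal E_k$ by at least $\gamma_0N_k^2$. For a cut step, apply (2.2) at $\tilde z_i$ together with Lemma 2.6, (2.5) and (2.6):
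$$\mathcal E_{k+1}=\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-\tfrac25\alpha\delta N_k^2+17\alpha^2N_k^2\le\mathcal E_k-\frac{\delta^2}{1000}N_k^2.$$

Thus $\mathcal E_{k+1}\le\mathcal E_k-\gamma_0N_k^2$ at every iteration. Since $\mathcal E_k\ge0$, we obtain $\gamma_0\sum_kN_k^2\le\mathcal E_0=\|x_0-x^\star\|^2$. Finally, (2.5) and $(\bar\eta-\eta)L\ge5/12$ give $\|w^k\|^2\le100L^2N_k^2$. ∎

## 3 Algorithm and Analysis with Stochasticity

**Assumption 4.** Each oracle call returns a fresh sample $\widetilde F(x)$ with $\mathbb E\widetilde F(x)=F(x)$ and $\mathbb E\|\widetilde F(x)-F(x)\|^2\le\sigma^2$.

The cut test and the search step tolerate errors proportional to $N$. Only the update of $x$ needs a small bias. We therefore change Algorithm 1 in three places.

1. Step 2 sets $\tilde z_i=z_i$ and $\tilde g_i=S(z_i+\widetilde D_i)$, where $\widetilde D_i$ estimates $D(x_k+z_i)$ accurately with high probability.
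2. A cut sets $x_{k+1}=x_k-\alpha\widehat D$, where $\widehat D$ is a fresh multilevel Monte Carlo estimate of $D(x_k+z_i)$.
3. After $K$ iterations, the output $x^{\rm out}$ is the iterate $x_k$, $k<K$, with the smallest $\tilde N_k$.

Appendix B specifies the estimators and $K$, and proves the following result.

**Theorem 3.1.** *Let Assumptions 1–4 hold, with $\rho L$ in the range of Corollary 2.2. Given $\varepsilon$, $\sigma$ and $R\ge\|x_0-x^\star\|$, the modified algorithm achieves*
$$\eta^{-1}\|x^{\rm out}-J_{\eta A}(x^{\rm out})\|\le\varepsilon$$
*with probability at least $2/3$. Its expected number of oracle calls is*
$$\widetilde O\big((1+L^2R^2/\varepsilon^2)(1+\sigma^2/\varepsilon^2)\big),$$
*with a constant depending only on $\rho L$.*

The residual and the order $\widetilde O(\varepsilon^{-4})$ match those of Alacaoglu et al. (2024) for $\rho L<1$. Their guarantee is in expectation, and their parameters do not need $R$ or $\sigma$.

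## 4 Lower Bounds

We say that a randomized algorithm *solves* a class to accuracy $\varepsilon$ if, on every instance, it returns $x$ with $\operatorname{dist}(0,A(x))\le\varepsilon$ with probability at least $1/2$.

**Theorem 4.1.** *Fix $L$ and $\rho$. Consider the instances in dimension $d\ge4$ that satisfy Assumptions 1–3 with $\|x^\star\|\le1$, in either of two settings:*

1. *$\rho L>5/3$ and $G\equiv0$;*
2. *$\rho L>4/3$, with convex regularizers accessible only through resolvents of $G$.*

*There are $\varepsilon_0,\gamma>0$, independent of $d$, such that solving the class to accuracy $\varepsilon_0$ takes at least $\frac12e^{\gamma^2(d-2)/2}-1$ queries. This holds even if values of $f$ are available.*

The proof is in Appendix C.1, and its instances have unbounded domain. Both constants equal $L(\eta+\bar\eta)/2$ at $\kappa=3$. So in either setting, the range left open corresponds to $\varphi\le\kappa\le3$.

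Two elementary examples explain the hypotheses of Corollary 2.2. We claim no novelty for them.

**Example 4.2 (maximality is needed).** Without Assumption 3, unconstrained min-max problems with $\rho L=1$ already need exponentially many queries; see Appendix C.2. The $1/L$ barrier is therefore real if non-maximal problems are admitted.

**Example 4.3 (min-max structure is needed).** Let $G\equiv0$ and $F(x)=Qx+e$, with $Q$ orthogonal and $\|e\|=1$. Assumptions 2 and 3 hold with $\rho=L=1$. Against a deterministic method making at most $d-2$ queries, an adversary can build $Q$ to map the span of the queries and the output into $e^\perp$. Then $\|F(x^{\rm out})\|\ge1$. This is the classical stagnation of Krylov methods.

## 5 Conclusions

For maximal min-max problems under weak MVI, the dimension-free rate $O(\varepsilon^{-2})$ holds on a fixed interval beyond $\rho=1/L$. We have not determined the exact threshold. It lies in $[\sqrt5/2,5/3]$ for unconstrained problems, and in $[(2+\sqrt5)/4,4/3]$ with black-box regularizers. For compact sets the threshold may be larger, since Theorem 4.1 does not apply to them. A natural next step is to use more test points, or more than two copies of $h_x$ in (2.3).

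## A Proofs for Sections 1 and 2

### A.1 Preliminary Results

For $\eta_0L<1$, the point $J_{\eta_0A}(\zeta)$ is the fixed point of the contraction $p\mapsto J_{\eta_0G}(\zeta-\eta_0F(p))$. So $J_{\eta_0A}$ is single-valued, everywhere defined and Lipschitz.

For $\eta'>\rho$ and $(p,w)\in\operatorname{gra}A$, condition (1.3) gives $\langle w,p+\eta'w-x^\star\rangle\ge(\eta'-\rho)\|w\|^2$. Hence
$$\|w\|\le\frac{\|p+\eta'w-x^\star\|}{\eta'-\rho}.\tag{A.1}$$

*Proof of Proposition 1.1.*

(1) The continuous map $p\mapsto J_{\eta'G}(\zeta-\eta'F(p))$ sends the closed convex set $\overline{\operatorname{dom}G}$ into a bounded subset of itself. By Brouwer's theorem it has a fixed point $p$, and then $\zeta\in p+\eta'A(p)$.

(2) A maximally $\rho$-cohypomonotone operator has an everywhere defined resolvent for each $\eta'>\rho$ (Bauschke et al., 2021, Corollary 2.14).

(3) Fix $\eta_0\in(\rho,1/L)$. For $z\in\mathbb R^d$, let $(p,w)$ be the graph point with $p+\eta_0w=x^\star+z$, and set $H_{\eta'}(z)=p+\eta'w-x^\star$. By (A.1),
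$$\|z\|\le\Big(1+\frac{|\eta'-\eta_0|}{\eta'-\rho}\Big)\|H_{\eta'}(z)\|\qquad(\eta'>\rho).$$
These maps form a continuous admissible family, and $H_{\eta_0}=\mathrm{Id}$. By (D1) and (D2), each is onto. ∎

**Fact A.1.** *In the setting of Theorem 2.1:*

1. *$T$ is $\kappa$-Lipschitz and onto, and $T(x^\star)=x^\star$.*
2. *$\|T(\zeta)-x^\star\|\ge\|\zeta-x^\star\|$ for all $\zeta$, and (2.2) holds.*
3. *$ST$ is a gradient, and hence so is each $g_x$.*

*Proof.* (1) Let $(\Delta p,\Delta w)$ be the difference of two graph points. In the two cases of (2.1), the quantity $\kappa^2\|\Delta p+\eta\Delta w\|^2-\|\Delta p+\bar\eta\Delta w\|^2$ equals, respectively,
$$(\kappa^2-1)\big(\|\Delta p\|^2+L^{-1}\langle\Delta p,\Delta w\rangle\big)\quad\text{and}\quad(\kappa^2-1)\big(\|\Delta p\|^2-L^{-2}\|\Delta w\|^2\big).$$
Each is nonnegative in its case, because $F$ is $L$-Lipschitz and $G$ is monotone. The range of $T$ is that of $\mathrm{Id}+\bar\eta A$, and $\bar\eta>\rho$. Finally, $(x^\star,0)\in\operatorname{gra}A$.

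(2) For $\zeta=p+\eta w$, condition (1.3) gives
$$\|T(\zeta)-x^\star\|^2-\|\zeta-x^\star\|^2=(\bar\eta-\eta)\big(2\langle w,p-x^\star\rangle+(\eta+\bar\eta)\|w\|^2\big)\ge0.$$
This says $2\langle D(\zeta),\zeta-x^\star\rangle+\|D(\zeta)\|^2\ge0$. For $\zeta=x+z$, add this nonnegative quantity to $\nu_x(z)=-2\langle D(\zeta),\zeta-x\rangle-\|D(\zeta)\|^2$ to get (2.2).

(3) The point $(u,v)=J_{\eta A}(\zeta)$ is the saddle point of the convex-concave function
$$\mathcal K(p;\zeta)=\psi_1(p_u)+f(p)-\psi_2(p_v)+\tfrac1{2\eta}\langle S(p-\zeta),p-\zeta\rangle,\qquad p=(p_u,p_v).$$
Let $f_\eta(\zeta)$ be the saddle value, and let $(u',v')=J_{\eta A}(\zeta')$. The saddle inequalities give
$$\mathcal K(u',v;\zeta')-\mathcal K(u',v;\zeta)\le f_\eta(\zeta')-f_\eta(\zeta)\le\mathcal K(u,v';\zeta')-\mathcal K(u,v';\zeta).$$
Since $J_{\eta A}$ is Lipschitz, both bounds equal $\eta^{-1}\langle S(\zeta-J_{\eta A}(\zeta)),\zeta'-\zeta\rangle+O(\|\zeta'-\zeta\|^2)$. Thus $ST$ is the gradient of $\frac12\langle S\zeta,\zeta\rangle+\theta\eta f_\eta(\zeta)$. ∎

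### A.2 Proof of Lemma 2.4

Average the squared Lipschitz inequalities for the pairs $(z_1,z_3)$ and $(z_2,z_3)$. Since $\kappa(\varphi-1)<1$, this gives
$$\|q\|^2+\|g_3-m\|^2\le\kappa^2\|s\|^2+\|y\|^2.\tag{A.2}$$
The pair $(z_1,z_2)$ gives $\|q\|\le\kappa\|s\|$.

(1) Each of $g_1,g_2,g_3$ and $g_x(0)$ lies within $\kappa\|(y,s)\|$ of $m$. So each has norm at most $\sqrt{1+\kappa^2}\,N\le2N$. Clearly $\|z_i\|\le2N$. The bounds on $D$ follow from $D(x+z)=Sg_x(z)-z$. For $|t|\le1$ we have $\|g_x(y+ts)-m\|\le\kappa\|s\|$, so
$$\Psi_x(y,s)\le\|m\|\|s\|+\kappa\|s\|^2+\tfrac\lambda2\|y\|^2\le3N^2.$$

(2) Consider
$$W=\tfrac{\varphi^2}2(\nu_1+\nu_2)+\nu_3=\varphi^2\big(2\|y\|^2+\|s\|^2-\|m\|^2-\|q\|^2\big)-\|g_3\|^2.$$
By (A.2) and $\|g_3\|\le2N$,
$$\|g_3\|^2=\|g_3-m\|^2+2\langle g_3,m\rangle-\|m\|^2\le\kappa^2\|s\|^2+\|y\|^2-\|q\|^2+4N\|m\|-\|m\|^2.$$
Using $\varphi^2-1=\varphi$ and $2\varphi^2-1=\varphi^3$, we obtain
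$$W\ge\varphi\big(\varphi^2\|y\|^2-\|q\|^2\big)+(\varphi^2-\kappa^2)\|s\|^2-\varphi\|m\|^2-4N\|m\|.$$

Let $r=q+\ell y$. Then
$$\|q\|^2=\ell^2\|y\|^2+\langle r,q-\ell y\rangle\le\lambda^2\|y\|^2+\sqrt2\varphi N\|r\|.$$
Both $\varphi(\varphi^2-\lambda^2)=\delta\varphi(\varphi+\lambda)$ and $\varphi^2-\kappa^2=2\delta(\varphi+\kappa)$ are at least $5\delta$. Also $\sqrt2\varphi^2<4$ and $5\delta+\varphi<2$. Therefore
$$W\ge5\delta N^2-6N\|m\|-4N\|r\|\ge5\delta N^2-8N\|\nabla\Psi_x^\ell(y,s)\|.$$
The hypothesis gives $W\le(\varphi^2+1)\delta N^2$. The claim follows because $(4-\varphi^2)/8>1/6$. ∎

### A.3 Proof of Lemma 2.5

Write $g=g_{x^\star}$ and $\Psi^\ell=\Psi^\ell_{x^\star}$. By Fact A.1, $g$ is onto and $\kappa$-Lipschitz, and $\|z\|\le\|g(z)\|\le\kappa\|z\|$. In particular $\nu_{x^\star}\le0$, so Lemma 2.4 gives
$$\|\nabla\Psi^\ell(y,s)\|\ge\tfrac\delta6\|(y,s)\|\qquad\text{for all }y,s\text{ and }\ell\in[0,\lambda].\tag{A.3}$$

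**Step 1: $\deg g\ne0$.** Suppose that $g(z_0)$ and $g(-z_0)$ have the same unit direction $e$ for some unit $z_0$. Choose $z$ with $g(z)=-\sqrt\kappa\,e$. Then $\kappa^{-1/2}\le\|z\|\le\kappa^{1/2}$. Changing the sign of $z_0$ if needed, assume $\langle z,z_0\rangle\ge0$.

Let $c$ be the path that follows a shortest great-circle arc from $z_0$ to $z/\|z\|$ and then moves radially to $z$. It satisfies $\int\|c'\|/\|c\|\le\frac12(\pi+\log\kappa)$. The spherical curve $g(c)/\|g(c)\|$ has speed at most $\kappa\|c'\|/\|c\|$. Its length is therefore at most
$$\tfrac\varphi2(\pi+\log\varphi)<2.94<\pi.$$
But this curve joins $e$ to $-e$, a contradiction. By (D3), $\deg g$ is odd.

**Step 2: continuation in $\ell$.** For $z\in\mathbb R^d$, solve
$$\frac{d}{d\ell}(Y_\ell,Z_\ell)=-\frac{18}{\delta^2}\nabla\Psi^\ell(Y_\ell,Z_\ell),\qquad(Y_0,Z_0)=\big(z,-g(z)/\kappa\big),\qquad0\le\ell\le\lambda.$$
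The vector field is uniformly Lipschitz in the state and vanishes at the origin. So the solution is continuous in $(\ell,z)$, and $\|(Y_\ell,Z_\ell)\|\le C\|z\|$ for some constant $C$.

By (2.3), $\Psi^0(y,s)\le\langle g(y),s\rangle+\frac\kappa2\|s\|^2$. Hence $\Psi^0(Y_0,Z_0)\le-\|g(z)\|^2/(2\kappa)$. By (A.3),
$$\frac d{d\ell}\Psi^\ell(Y_\ell,Z_\ell)=\tfrac12\|Y_\ell\|^2-\tfrac{18}{\delta^2}\|\nabla\Psi^\ell(Y_\ell,Z_\ell)\|^2\le0.$$
It follows that
$$\Psi^\ell(Y_\ell,Z_\ell)\le-\|z\|^2/(2\kappa)\qquad(0\le\ell\le\lambda).\tag{A.4}$$

On the other hand, (2.3) gives $\Psi^\ell(y,s)\ge-\kappa(\|y\|+\|s\|)\|s\|$. With (A.4), this yields $\|Z_\ell\|\ge\|z\|/(4\kappa^2C)$. So the maps $z\mapsto Z_\ell$ are admissible. By (D1), they all have degree $\pm\deg g\neq0$. By (D2), every $s$ equals $Z_\lambda$ for some $z$. Then (A.4) gives
$$\Phi_{x^\star}(s)\le-\|s\|^2/(2\kappa C^2)\qquad\text{for all }s.\tag{A.5}$$

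**Step 3: general $x$.** Put $\Delta=\|x-x^\star\|$. We have $\|g_x-g\|\le(\kappa+1)\Delta\le3\Delta$ everywhere. Hence
$$\Phi_x(s)\le\Phi_{x^\star}(s)+3\Delta\|s\|,\qquad\|\nabla\Psi_x-\nabla\Psi^\lambda\|\le3\Delta.$$
By (A.5), $\Phi_x$ attains its maximum at some $\bar s$, and $\nabla\Psi_x(y_x(\bar s),\bar s)=0$. Now (A.3) gives $\|\bar s\|\le18\Delta/\delta$. Therefore $\Phi_x(\bar s)\le3\Delta\|\bar s\|\le54\Delta^2/\delta$. ∎

### A.4 Proof of Lemma 2.6

Let $\tilde\nu_i=\|\tilde z_i\|^2-\|\tilde g_i\|^2$. By (2.4) and Lemma 2.4,
$$|\tilde\nu_i-\nu_i|\le2\xi(4N+\xi)\le0.002\,\delta N^2,\qquad0.99N^2\le\tilde N^2\le1.01N^2.$$
This proves (1). If the test fails for all $i$, the same bounds give $\max_i\nu_i\le\delta N^2$. Lemma 2.4 then gives $\|\nabla\Psi_x(y,s)\|\ge\delta N/6$.

The minimizer $y_x(s)$ is the fixed point of the $(\kappa/\lambda)$-contraction $y\mapsto-q(y,s)/\lambda$, so it is $(\kappa/\delta)$-Lipschitz in $s$. The gradient $\nabla\Phi_x(s)=m(y_x(s),s)$ is therefore Lipschitz with constant $\kappa\lambda/\delta\le1/\tau$.

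Set $a=\|\nabla\Phi_x(s)\|$ and $b=\|y-y_x(s)\|$, and mark updated quantities with $+$. Since $\|\tilde m-\nabla\Phi_x(s)\|\le\kappa b+\xi$,
$$\Phi_x(s^+)-\Phi_x(s)\ge\tfrac\tau2a^2-\tfrac\tau2(\kappa b+\xi)^2\ge\tfrac\tau2a^2-3\tau b^2-\tau\xi^2.\tag{A.6}$$
Next,
$$b^+\le\frac{\kappa b+\xi}\lambda+\frac{\kappa\tau}\delta(a+\kappa b+\xi)\le\Big(1-\frac\delta2\Big)b+\frac\delta{16}a+\xi.$$
By convexity of the square, $(b^+)^2\le(1-\frac\delta2)b^2+\frac\delta{64}a^2+\frac4\delta\xi^2$. That is,
$$\tfrac\delta4\big((b^+)^2-b^2\big)\le-4\tau b^2+\tfrac\tau8a^2+\xi^2.\tag{A.7}$$
By (A.6) and (A.7), $\mathcal V_x$ increases by at least $\tau(\frac38a^2+b^2)-2\xi^2$.

Finally, $\nabla\Psi_x$ is $(\kappa+\lambda)$-Lipschitz, so $\|\nabla\Psi_x(y,s)\|\le a+2\varphi b$. Cauchy–Schwarz gives $\|\nabla\Psi_x(y,s)\|^2\le14(\frac38a^2+b^2)$. The increase is thus at least
$$\Big(\frac1{32\cdot14\cdot36}-\frac2{300^2}\Big)\delta^4N^2\ge\frac{\delta^4N^2}{30000}.\qquad∎$$

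## B Proofs for Section 3

We use the following result of Alacaoglu et al. (2024, Lemma C.9), which builds on Asi et al. (2021). It is specialized here to $\eta L\le5/6$.

**Fact B.1.** *Let Assumptions 1 and 4 hold. For any $\zeta$ and integer $n'\ge2$, an expected $O(\log n')$ oracle calls produce a random vector $X$ with*
$$\|\mathbb EX-J_{\eta A}(\zeta)\|^2\le C\Lambda/n',\qquad\mathbb E\|X-J_{\eta A}(\zeta)\|^2\le C\Lambda\log n'.$$
*Here $\Lambda=\|\zeta-J_{\eta A}(\zeta)\|^2+\eta^2\sigma^2$, and $C$ is an absolute constant.*

*Proof of Theorem 3.1.* Choose $\kappa$ as in Corollary 2.2 and set
$$\varepsilon_1=\frac{(\bar\eta-\eta)\varepsilon}4,\qquad K=2+\Big\lceil\frac{17R^2}{\gamma_0\varepsilon_1^2}\Big\rceil,\qquad\Gamma=1+\frac{\sigma^2}{\varepsilon^2}.$$
For a given state, let $\bar N=\max\{N,\varepsilon_1\}$ and $\bar\xi=\delta^2\bar N/300$.

**The estimators.** At $\zeta=x+z_i$, Lemma 2.4 gives $\theta^2\Lambda\le16\Gamma\bar N^2$. Let $\widehat D=\theta(\zeta-\bar X)$, where $\bar X$ averages $M$ independent copies of $X$. The mean squared error of $\bar X$ is at most $C\Lambda(1/n'+\log n'/M)$. Take $n'=\Theta(\Gamma(K+\delta^{-4}))$ and $M=\Theta(\Gamma\delta^{-4}\log n')$, with large enough absolute constants. Then
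$$\|\mathbb E\widehat D-D(\zeta)\|^2\le\frac{\bar N^2}{2K},\qquad\mathbb E\|\widehat D-D(\zeta)\|^2\le\frac{\bar\xi^2}{36}.\tag{B.1}$$

For $\widetilde D_i$ we use the median device of Nemirovski and Yudin (1983). Draw $\Theta(\log K)$ copies of $\widehat D$. Among balls centered at a copy that contain more than half of the copies, take a smallest one and return its center.

By Markov's inequality, each copy is within $\bar\xi/3$ of $D(\zeta)$ with probability at least $3/4$. If more than half are, the returned point is within $\bar\xi$ of $D(\zeta)$, and we call it *accurate*. By Hoeffding's inequality and a union bound, all $3K$ estimates are accurate with probability at least $5/6$. The expected total cost is $O(KM\log n'\log K)$, as claimed.

**Descent.** Let $I_k$ indicate that every iteration $j<k$ had accurate estimates and $N_j\ge\varepsilon_1$. The value of $I_{k+1}$ is determined before the fresh $\widehat D$ of iteration $k$ is drawn. Let $\mathbb E'$ denote expectation over that draw.

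On $\{I_{k+1}=1\}$, Lemma 2.6 applies. For a cut step, (B.1) gives $\mathbb E'\|\widehat D\|^2\le17N_k^2$. By (2.2) and (B.1),
$$\mathbb E'\mathcal E_{k+1}\le\|x_k-x^\star\|^2-\tfrac25\alpha\delta N_k^2+17\alpha^2N_k^2+\frac{2\alpha N_k\|x_k-x^\star\|}{\sqrt{2K}}.$$
By Young's inequality and (2.6), the last term is at most $\alpha^2N_k^2+\mathcal E_k/K$. Using (2.6) again,
$$\mathbb E'\mathcal E_{k+1}\le(1+1/K)\mathcal E_k-\gamma_0\varepsilon_1^2.$$
A search step satisfies the same bound. Since $I_{k+1}\le I_k$ and $\mathcal E_k\ge0$,
$$\mathbb E[I_{k+1}\mathcal E_{k+1}]\le(1+1/K)\,\mathbb E[I_k\mathcal E_k]-\gamma_0\varepsilon_1^2\,\mathbb EI_{k+1}.$$
Unrolling gives $K\gamma_0\varepsilon_1^2\,\mathbb EI_K\le(1+1/K)^KR^2$, so $\Pr(I_K=1)\le1/6$.

**The output.** With probability at least $2/3$, all estimates are accurate and some $N_k<\varepsilon_1$. On this event, $|\tilde N_k-N_k|\le\max\{N_k,\varepsilon_1\}/100$ for all $k<K$. So the selected iterate has $N\le2\varepsilon_1$. Lemma 2.4 gives $\|D(x^{\rm out})\|\le4\varepsilon_1=\theta\eta\varepsilon$, which is the claim. ∎

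## C Proofs for Section 4

Notation in this appendix is independent of Section 2.

### C.1 Proof of Theorem 4.1

The solution will be a mountain pass between two valleys, one of which is hidden in a random direction.

**A planar function.** On the sector $0\le r\le\sqrt3\,t$, define
$$b(t,r)=-\tfrac12r^2+\tfrac1{10}(2r-\sqrt3\,t)_+^2.$$
The gradient of $b$ vanishes on the ray at angle $0^\circ$ and equals $-\frac35(t,r)$ on the ray at $60^\circ$. Extend $b$ to the upper half-plane by reflecting in the ray at $60^\circ$ and then in the ray at $120^\circ$. For $r\le0$, put $b(t,r)=b(t,0)=-\frac3{10}t_-^2$.

The normal derivative vanishes on every gluing ray, so $b$ is $C^1$. In the upper half-plane it is piecewise a quadratic form, with Hessian eigenvalues $\{0,-1\}$ or $\{1,-\frac35\}$. Hence $\nabla b$ is $1$-Lipschitz.

Fix a smooth nondecreasing $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $\omega'(\frac12)>0$. For $\gamma\in(0,\frac12)$, let $\beta=\frac35-\gamma$ and
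$$B(t,r)=b(t,r)+\tfrac\gamma2(t^2+r_+^2)+\gamma\,\omega(t+\tfrac12)\,\omega(-2r).$$
Then $\nabla B$ is Lipschitz with constant $L_B=1+O(\gamma)$. Also $\nabla B(0)=0$ and $\partial_rB(t,0)=0$. We claim that
$$t\,\partial_tB+r\,\partial_rB\ge-\beta^{-1}\|\nabla B\|^2.\tag{C.1}$$
For $r\ge0$, this holds because every Hessian eigenvalue $\mu$ lies outside $(-\beta,0)$, so that $\mu+\mu^2/\beta\ge0$. For $r\le0$, we have $r\,\partial_rB\ge0$ and
$$\partial_tB=\beta t_-+\gamma t_++\gamma\,\omega'(t+\tfrac12)\,\omega(-2r)\ge\beta t_-.\tag{C.2}$$
So $\partial_tB\,(t+\partial_tB/\beta)\ge0$, which proves (C.1).

For $r\le-\frac12$, the function $B$ does not depend on $r$. There (C.2) gives $\partial_tB\ge c_\gamma$ for a constant $c_\gamma>0$.

**The instances.** For a unit vector $a\in\mathbb R^{d-2}$ and $u=(t,y)\in\mathbb R\times\mathbb R^{d-2}$, set
$$r_a(y)=\langle y-a,a\rangle-\gamma\|y-a\|,\qquad f_a(u)=B(t,r_a(y)),\qquad u^\star=(0,a).$$
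The objective is $f_a(u)-\frac12v^2$ with $v\in\mathbb R$, and $x^\star=(u^\star,0)$. The $v$-block satisfies the assumptions trivially, so we check them for $\nabla f_a$.

*Smoothness.* For $y\ne a$ we have
$$1-\gamma\le\|\nabla r_a\|\le1+\gamma,\qquad\|\nabla^2r_a\|\le\frac{\gamma}{\|y-a\|},\qquad|\partial_rB|\le L_B(1+\gamma)\|y-a\|.$$
So $\nabla f_a$ extends continuously to $y=a$ and is Lipschitz with constant $L_\gamma=L_B(1+\gamma)(1+2\gamma)$.

*Weak MVI.* By homogeneity, $\langle\nabla r_a(y),y-a\rangle=r_a(y)$. Also $\|\nabla f_a\|\ge(1-\gamma)\|\nabla B\|$ and $\nabla f_a(u^\star)=0$. So (C.1) gives (1.3) with $\rho_\gamma=\beta^{-1}(1-\gamma)^{-2}$.

*Maximality.* We use the following form of the mountain pass theorem (see Chang, 1993). Let $H$ be $C^1$ on a Euclidean space, with $\|\nabla H(u)\|\to\infty$ as $\|u\|\to\infty$. If two points of $\{H<0\}$ cannot be joined by a path in that set, then $H$ has a critical point.

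Fix $\eta'>\rho_\gamma$ and $\zeta$, and let $H(u)=f_a(u)+\|u-\zeta\|^2/(2\eta')$. By (A.1), $\|\nabla H\|\to\infty$. On the rays at $60^\circ$ and $180^\circ$, we have $B=-\frac\beta2(t^2+r^2)$. Lift these rays by $y=a+ra/(1-\gamma)$. Since $\eta'>\rho_\gamma$, the function $H$ tends to $-\infty$ along both lifts.

Along any path between the two lifts, $(t,r_a(y))$ meets the closed ray at $0^\circ$ or at $120^\circ$. At such a point $H\ge B\ge0$. So $H$ has a critical point, and it solves $u+\eta'\nabla f_a(u)=\zeta$.

As $\gamma\downarrow0$, we have $\rho_\gamma L_\gamma\to5/3$. For small $\gamma$, a multiple of the objective therefore belongs to the class in setting (1).

**Counting queries.** Call $y$ *uninformative* if $\langle y,a\rangle\le\gamma\|y\|$. In that case $r_a(y)\le\gamma-1<-\frac12$. So $f_a$ agrees near $(t,y)$ with the base function $f_0(t,y)=B(t,-1)$, whose gradient has norm at least $c_\gamma$.

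Fix the random seed of an algorithm making $K$ queries, and run it on $f_0$. Its queries and its output are $K+1$ points independent of $a$. Draw $a$ uniformly from the sphere. Each point is informative with probability at most $e^{-\gamma^2(d-2)/2}$ (Ball, 1997, Lemma 2.2).

If no point is informative, the run on $f_a$ is identical, and its output has residual at least $c_\gamma$. Averaging over the seed, success probability $\frac12$ at accuracy $c_\gamma/2$ requires $(K+1)e^{-\gamma^2(d-2)/2}\ge\frac12$. Rescaling changes only the accuracy, so (1) follows.

**Regularizers.** By scaling, assume $L=\frac12$, so that $\rho-1>\frac53$. Choose $\gamma$ small. Scale $f_a$ and $f_0$ so that their gradients have Lipschitz constant below $1$, and so that $\nabla f_a$ satisfies Assumptions 2 and 3 with parameter $\rho-1$. Set
$$\psi_1=\big(\tfrac12\|\cdot\|^2-f_a\big)^*-\tfrac14\|\cdot\|^2,\qquad\psi_2=0,\qquad f(u,v)=-\tfrac14\|u\|^2-\tfrac14v^2.$$
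The function $\psi_1$ is convex, because the conjugate of a $2$-smooth convex function is $\frac12$-strongly convex. The $u$-block of $\operatorname{gra}A$ is $\{(u-w,w):w=\nabla f_a(u)\}$. It satisfies Assumptions 2 and 3 with parameter $\rho$.

The smooth part $f$ does not depend on $a$. Evaluating $J_{\tau\partial\psi_1}(\zeta)$ amounts to finding the unique $u$ with
$$(1+\tau/2)u-(1-\tau/2)\nabla f_a(u)=\zeta$$
and returning $u-\nabla f_a(u)$. For $\tau=0$, the same equation identifies the residual at $\zeta$ as $\nabla f_a(u)$.

When $f_a$ is replaced by $f_0$, the $y$-block of the solution is a positive multiple of that of $\zeta$. If the latter is uninformative, the solutions for $f_0$ and $f_a$ therefore coincide. The counting argument applies unchanged and proves (2). ∎

### C.2 Details for Example 4.2

For $a\in\mathbb R^{d-1}$ with $a_1=0$, define
$$h_a(p)=\frac{p_1}{16}\Big(1-(1-\|p-a\|^2)_+^2\Big),\qquad f_a(u)=\max_{p_1\ge0}\Big\{h_a(p)-\tfrac12\|p-u\|^2\Big\}.$$
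The objective is $f_a(u)-\frac12v^2$.

At distance $r<1$ from $a$, we have $\|\nabla^2h_a\|\le(12r-4r^3)/16\le\frac12$. For $r>1$, the function $h_a$ is linear. So the maximizer $p(u)$ is the gradient of the conjugate of a $\frac12$-strongly convex function. It is therefore $\frac12$-cocoercive, and $w=\nabla f_a(u)=p(u)-u$ is $1$-Lipschitz.

Optimality gives $w=\nabla h_a(p)+\nu e_1$ with $\nu\ge0$ and $\nu p_1=0$. Hence
$$\langle w,u-a\rangle+\|w\|^2=\langle\nabla h_a(p),p-a\rangle\ge0,$$
because $h_a$ is nondecreasing along feasible rays from $a$. Also $\nabla f_a(a)=0$. So Assumptions 1 and 2 hold with $\rho=L=1$.

If $u$ is at distance at least $1$ from the line $a+\mathbb Re_1$, then $p(u)=((u_1+\frac1{16})_+,u_2,\dots,u_{d-1})$. There the value and gradient of $f_a$ are independent of $a$, and $\|\nabla f_a\|\ge\frac1{16}$.

The ball of radius $4$ in $e_1^\perp$ contains $2^{d-2}$ points at mutual distance at least $2$. The open unit cylinders around the corresponding lines are disjoint. Draw $a$ uniformly from these points and count as in Appendix C.1. Accuracy $\frac1{32}$ then needs at least $2^{d-3}-1$ queries.

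## D Additional Remarks on Related Work

Earlier evidence for the $1/L$ limit concerns particular methods: extragradient and optimistic gradient (Gorbunov et al., 2023), and the relaxed proximal point method (Pethick et al., 2025). Anagnostides et al. (2025) give an ellipsoid method for a restricted weak Minty regime. Its cost is polynomial in $d$ and $\log(1/\varepsilon)$. The earlier upper bounds in Table 1 hold for general Lipschitz operators, whereas ours use the min-max structure.

Several ingredients come from earlier work.

- Using the resolvent with $\eta<1/L$ as a first-order primitive follows Alacaoglu et al. (2024).
- Taking exact cuts from inexact resolvents goes back to Solodov and Svaiter (1999). Pethick et al. (2025) use this under weak MVI.
- Fact A.1(3) is the gradient formula for the saddle envelope (Attouch and Wets, 1983; Grimmer et al., 2023).
- Appendix A.4 adapts the two-timescale analysis of Lin et al. (2020).
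- Step 1 of Appendix A.3 adapts an argument of Olivier (1966) for sphere maps with dilatation below $2$.
- Step 2 is modeled on the homotopy invariance of critical groups (Chang, 1993).

The symmetry of $\nabla^2f$ is also exploited by Hamiltonian methods (Abernethy et al., 2021) and, for convex-concave quadratics, by Shugart and Altschuler (2025). To our knowledge, the Lagrangian (2.3), the three-point inequality, the use of maximality to bound $\Phi_x$, and the instances of Theorem 4.1 are new.
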